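\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Sharp Cubic Threshold for Dissipativity-Based Stability of Nonlinear Two-Dimensional Systems and Their Control over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the nonlinearity of a continuous two-dimensional (2-D) Roesser system may grow if dissipativity is to imply stability. The question arises because a separable storage function bounds only line integrals of the state. We work with storage functions of quadratic growth, and with conditions on the two ordinary differential equations that govern the edges of the quadrant. First, if the vector field grows at most cubically, with matching bounds on two derivatives, and the edges obey a one-sided growth bound, then dissipativity implies global existence for data of any size. If dissipativity is strict with $Q<0$ and the edges are also stable, the system is input-to-state stable. Next, the exponent three is shown to be sharp. For every $k>3$ there is a smooth, strictly passive system of growth $k$ that meets all our edge conditions and blows up at an interior point while its input and output remain zero. Finally, we consider strictly dissipative cubic plants with a constant input matrix, no feedthrough, and edges that obey the growth bound and are contractive. Under a condition on the passivity levels, the continuous plant stays bounded and $\mathcal L_2$-stable in a loop with fast sampling, logarithmic quantization and event triggering. This last result is semiglobal: the sampling periods depend on the amplitude and energy of the data, but the $\mathcal L_2$ gain does not.
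\end{abstract}

\section{Introduction}

In a Roesser model \cite{Roesser}, one part of the state propagates horizontally and the other vertically. The standard way to carry Lyapunov and dissipativity theory \cite{Willems} over to this setting is to give each part its own storage function. For discrete models this method is well developed, including nonlinear stability theorems and their converses \cite{Ahn,Yeganefar,Pakshin} and event-triggered designs \cite{Zhou}. Versions for mixed and continuous models appear in \cite{Knorn,Shaker}.

Yan, Su, Gupta and Antsaklis \cite{Yan} formulated $QSR$-dissipativity for nonlinear continuous 2-D plants and used it to study feedback through a sampler, a hold, logarithmic quantizers and an event trigger. Their analysis presupposes that trajectories exist. For nonlinear plants it also requires the partial derivatives of the output to be bounded in $\mathcal L_2$ by the input \cite[Assumption 1]{Yan}, which forces a constant output whenever the input is zero. Its closed-loop conclusions concern the sampled signals. This leaves open whether the state of the continuous plant remains finite, with or without the network.

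That question is specific to continuous 2-D systems. In one dimension a proper storage function bounds the state. In a discrete 2-D system it bounds a sum, and hence each term. In a continuous 2-D system it bounds only integrals along lines, so the energy may concentrate at a point.

The closest results that we know of concern the nonlinear Dirac equation on the line, which is a lossless Roesser model in characteristic coordinates; see the survey \cite{Pelinovsky}. Large solutions are global for the Thirring and Gross--Neveu models \cite{Delgado,Huh,ZhangZhao}. The pointwise estimates in those works rest on a null structure: the power entering either state is at most a multiple of $|x|^2+|x_h|^2|x_v|^2$. Dissipative cubic systems need not have this structure, as Section~\ref{sec:example} shows. On singularities, Huh and Pelinovsky \cite{HuhPel} studied a family of Hamiltonian Dirac equations and reported that it has no bounded self-similar blow-up profiles.

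The main contribution of this paper is to locate the growth rate up to which the dissipativity method is valid. For storage functions of quadratic growth the answer has three parts.
\begin{itemize}
\item Up to quadratic growth, dissipativity alone implies global existence.
\item Up to and including cubic growth, it does so under a one-sided bound on the edge dynamics, and that bound cannot be dropped. With strict dissipativity, $Q<0$ and stable edges, the system is input-to-state stable (ISS). No smallness and no null structure is assumed.
\item For any faster growth, the state can blow up even if the system is strictly passive and its edges are contractive.
\end{itemize}
We then treat the networked loop for the continuous plant itself. For strictly dissipative cubic plants with a constant input matrix, no feedthrough and suitable edges, we prove a semiglobal stability theorem that does not use \cite[Assumption 1]{Yan}. It is a 2-D counterpart of the emulation results for ordinary differential equations in \cite{Laila}, and it fails for every growth above three.

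Several ideas are borrowed. Gronwall estimates along characteristics are used as in \cite{Delgado,Huh}. Our main lemma is in the spirit of Glaeser's inequality for nonnegative functions \cite{Glaeser}. Choosing a singular solution first and fitting a dissipative equation to it follows \cite{PierreSchmitt,Tao}. The sector treatment of the quantizers follows \cite{FuXie,Yan}, and the trigger is a relative threshold rule as in \cite{Tabuada}.

Section~\ref{sec:background} gives the definitions and states the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:example} an example, and Section~\ref{sec:conclusion} the conclusion.

\textbf{Notation:} We write $z=(z_1,z_2)$, $\partial_i=\partial/\partial z_i$, $|z|_1=|z_1|+|z_2|$ and $\min z=\min(z_1,z_2)$. Pairs are ordered componentwise, and $[0,Z]=[0,Z_1]\times[0,Z_2]$. The Euclidean norm is $|\cdot|$, the $\mathcal L_p$ norm is $\|\cdot\|_p$, and $s^+=\max(s,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

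\section{Backgrounds}\label{sec:background}
\subsection{Preliminaries}

We study the system
\begin{equation}\label{eq:sys}
\partial_1x_h=f_h(x,u),\qquad \partial_2x_v=f_v(x,u),\qquad y=g(x,u)
\end{equation}
on the quadrant $z\ge0$, with state $x=(x_h,x_v)\in\mathbb R^{n_h}\times\mathbb R^{n_v}$. Throughout, $f=(f_h,f_v)$ is locally Lipschitz and is $C^2$ in $x$, the map $g$ is globally Lipschitz, and both vanish at the origin.

The \emph{data} are $x_h(0,\cdot)$, $x_v(\cdot,0)$ and $u$. They are locally bounded Borel functions. A \emph{solution} is a locally bounded Borel function that satisfies the integral form of \eqref{eq:sys} on every horizontal and vertical line. In particular, its point samples are well defined.

\begin{definition}
System \eqref{eq:sys} has \emph{order} $k\ge2$ if for every $\Lambda$ there is $C$ such that
\[
|D_x^lf(x,u)|\le C(1+|x|)^{k-l},\qquad l=0,1,2,\quad |u|\le\Lambda .
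\]
\end{definition}

For example, a polynomial vector field of degree at most three in $x$ has order $3$.

A \emph{storage function} is a pair of $C^1$ functions $V_h,V_v$, each of which satisfies
\begin{equation}\label{eq:storage}
V(0)=0,\qquad V(\xi)\ge c_1|\xi|^2,\qquad |\nabla V(\xi)|\le c_2|\xi|
\end{equation}
with $c_1,c_2>0$. Positive definite quadratic forms qualify. We abbreviate
\[
a=V_h(x_h),\quad b=V_v(x_v),\quad p_h=\nabla V_h(x_h)^Tf_h(x,u),\quad p_v=\nabla V_v(x_v)^Tf_v(x,u).
\]
Thus $a$ and $b$ are comparable to $|x_h|^2$ and $|x_v|^2$. Along solutions, $\partial_1a=p_h$ and $\partial_2b=p_v$.

\begin{definition}
Let $\omega(u,y)=y^TQy+2y^TSu+u^TRu$. System \eqref{eq:sys} is \emph{$QSR$-dissipative} if, for some storage function and some $\lambda\ge0$,
\begin{equation}\label{eq:diss}
p_h+p_v\le-\lambda(a+b)+\omega(u,g(x,u))\qquad\text{for all }x,u .
\end{equation}
It is \emph{strictly} so if $\lambda>0$. It is IF-OFP$(\rho,\nu)$ if $\omega=y^Tu-\rho|y|^2-\nu|u|^2$, and \emph{passive} if this holds with $\rho,\nu\ge0$.
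\end{definition}

For $\lambda=0$ this is the differential form of \cite[Definition 1]{Yan}.

On the line $z_2=0$ the state $x_v$ is prescribed. There \eqref{eq:sys} reduces to the ordinary differential equation $\dot x_h=f_h(x_h,x_v,u)$ with the free input $(x_v,u)$. We call this equation and its vertical counterpart the \emph{edges}. The 2-D system can behave no better than its edges, so conditions on them are unavoidable.

\begin{definition}\label{def:edges}
Each condition below is also required with the roles of $(x_h,a,p_h)$ and $(x_v,b,p_v)$ exchanged. The edges are
\begin{itemize}
\item \emph{regular} if for every $\Lambda$ there are $\kappa$ and $C$ such that $p_h\le C(1+a)(1+b)$ whenever $|x_h|\ge\kappa|x_v|$ and $|u|\le\Lambda$;
\item \emph{stable} if there is $\lambda_0>0$ such that, for every $\Lambda$, there is $H$ with $p_h\le-\lambda_0a$ whenever $a\ge H$ and $|x_v|,|u|\le\Lambda$;
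\item \emph{contractive} if there are a matrix $\Pi_h>0$ and a number $\ell>0$ such that $J_h=\partial f_h/\partial x_h$ satisfies $\Pi_hJ_h+J_h^T\Pi_h\le-2\ell\,\Pi_h$ everywhere.
\end{itemize}
\end{definition}

The first two conditions refer to the storage function in \eqref{eq:diss}. They are Lyapunov conditions for the edges to have global solutions, and bounded solutions under bounded inputs, respectively.

\begin{lemma}\label{lem:edges}
Let \eqref{eq:sys} have order $3$.
\begin{enumerate}
\item The edges are regular if and only if for every $\Lambda$ there is $C$ such that, for all $x$ and all $|u|\le\Lambda$,
\begin{equation}\label{eq:edge}
p_h\le C(1+a+b)(1+b),\qquad p_v\le C(1+a+b)(1+a).
\end{equation}
\item If the system has order $2$ and is $QSR$-dissipative, its edges are regular.
\item If the edges are contractive, $V_h=\frac12x_h^T\Pi_hx_h$ and $V_v=\frac12x_v^T\Pi_vx_v$, then the edges are regular and stable.
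\end{enumerate}
\end{lemma}

\subsection{Problem Formulation}\label{sec:problem}

The first problem is to decide for which orders $k$ inequality \eqref{eq:diss}, together with conditions on the edges, implies that solutions exist globally and are stable pointwise.

The second problem concerns the loop of \cite{Yan}. Given periods $h_1,h_2$, divide the quadrant into the cells $[ih_1,(i+1)h_1)\times[jh_2,(j+1)h_2)$. The sampler and the hold are
\begin{equation}\label{eq:zoh}
\hat y(i,j)=y(ih_1,jh_2),\qquad u=\hat u(i,j)\ \text{ on cell }(i,j).
\end{equation}
A \emph{digital controller} maps the array $\hat y$ and an external array $r$ to $\hat u$, in such a way that $\hat u(i,j)$ depends only on their values at indices $\le(i,j)$. It includes any quantizers and triggers. We ask when the continuous plant in this loop has a bounded solution and a finite $\mathcal L_2$ gain.

\section{Main Results}\label{sec:main}

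We treat cubic growth first, then faster growth, and then the network. All proofs are collected in the Appendix.

\subsection{Global Existence and Stability up to Cubic Growth}

Cubic growth is critical, because rescaling a homogeneous cubic system leaves the energy on lines unchanged. An energy bound therefore does not exclude concentration by itself. The following lemma supplies what is missing.

\begin{lemma}\label{lem:key}
Let \eqref{eq:sys} have order $3$, be $QSR$-dissipative and have regular edges. For every $\Lambda$ there is $C$ such that, for all $x$ and all $|u|\le\Lambda$,
\begin{equation}\label{eq:key}
2p_h+p_v\le C(1+a)(1+b),\qquad p_h+2p_v\le C(1+a)(1+b).
\end{equation}
\end{lemma}

In other words, the relative weight of the two storage functions can be changed at the cost of a term with null structure. The remaining part of $p_h$ is then dominated by the dissipation, which is integrable. This gives a bound on $\int\sup_{z_1}a\,dz_2$, whereas the dissipation inequality bounds only $\sup_{z_1}\int a\,dz_2$.

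\begin{theorem}\label{thm:global}
Let \eqref{eq:sys} be $QSR$-dissipative. Suppose that it has order $2$, or that it has order $3$ and regular edges. Then for all data it has a unique solution on the whole quadrant.
\end{theorem}

\begin{remark}\label{rem:edge}
Regularity of the edges cannot be dropped for any $k>2$. Put $s=(1+|x|^2)^{(k-1)/2}$ and consider
\[
\partial_1x_h=-x_h+s\,x_v,\qquad \partial_2x_v=-x_v-s\,x_h .
\]
This system has order $k$ and satisfies $p_h+p_v=-|x|^2$ for the storage $\frac12|x|^2$. If $x_v(\cdot,0)=2$, then $\partial_1x_h\ge(5+x_h^2)^{(k-1)/2}$ on the line $z_2=0$, so $x_h$ escapes at a finite point.
\end{remark}

The next result allows persistent data of infinite energy. Let $d(z)$ be the largest norm of the data prescribed at $z$. These are $u(z)$, together with $x_h(z)$ if $z_1=0$ and $x_v(z)$ if $z_2=0$.

\begin{theorem}\label{thm:iss}
Let \eqref{eq:sys} have order $3$, be strictly $QSR$-dissipative with $Q<0$, and have regular and stable edges. Then it is ISS in the following sense.
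\begin{enumerate}
\item There are $\mu_0>0$ and a nondecreasing function $\Gamma$ such that $d\le\Lambda$ implies
\begin{equation}\label{eq:fading}
|x(Z)|\le\Gamma(\Lambda)\sup_{z\le Z}e^{-\mu_0|Z-z|_1}d(z)\qquad\text{for all }Z\ge0.
\end{equation}
\item There is a nondecreasing function $\Gamma_0$, with $\Gamma_0(U)\to0$ as $U\to0$, such that $|u|\le U$ implies
\[
\limsup_{\min z\to\infty}|x(z)|\le\Gamma_0(U)
\]
for all bounded boundary data. The limit is uniform over these inputs and over bounded sets of boundary data.
\end{enumerate}
\end{theorem}

The two statements are the 2-D forms of the uniform stability and asymptotic gain properties that characterize ISS \cite{SontagWang}. By \eqref{eq:fading}, bounded data that tend to zero produce a state that tends to zero. Bounded data of compact support produce exponential decay.

\subsection{Blow-Up Beyond Cubic Growth}

The escape in Remark~\ref{rem:edge} is caused by a one-dimensional equation. Above order three there is a second mechanism, which no condition in Definition~\ref{def:edges} prevents.

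\begin{theorem}\label{thm:blowup}
For every real $k>3$ there is a $C^\infty$ system \eqref{eq:sys} of order $k$, with $n_h=n_v=2$, that has the following properties.
\begin{enumerate}
\item The input enters through a constant matrix, and $y=x_h-x_v$.
\item The system is strictly IF-OFP$(\rho,0)$ for some $\rho>0$, with a quadratic storage function.
\item Its edges are regular, stable and contractive.
\item For $u=0$ and some smooth, compactly supported boundary data, the solution on $[0,1)^2$ satisfies $y=0$ and
\[
c\,(2-z_1-z_2)^{-1/(k-1)}\le|x(z)|\le C\,(2-z_1-z_2)^{-1/(k-1)} .
\]
\end{enumerate}
\end{theorem}

This system meets every hypothesis of Theorems~\ref{thm:global} and \ref{thm:iss} except the order. Its singular solution is also a closed-loop trajectory under any causal output feedback that answers a zero output with a zero input. The singularity carries no energy: at distance $\tau$ from it, a segment of length $\tau$ holds energy of order $\tau^{(k-3)/(k-1)}$. Remark~\ref{rem:poly} in the Appendix gives a polynomial version of degree five, which is passive but not strictly so.

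\subsection{Sampling, Quantization and Event Triggering}

We now restrict the plant to the form
\begin{equation}\label{eq:affine}
f_h(x,u)=f_h(x,0)+B_hu,\qquad f_v(x,u)=f_v(x,0)+B_vu,\qquad y=g(x).
\end{equation}
The controller is required to dissipate what the plant may generate.

\begin{definition}\label{def:adm}
A digital controller is \emph{admissible} for $\omega$ if there are $q\in(0,1)$ and $\varepsilon_0,\gamma>0$ with the following property. For all arrays $\hat y$ and $r$ there are nonnegative arrays $W_h,W_v$, with $W_h(0,j)=W_v(i,0)=0$, such that at every index
\begin{equation}\label{eq:adm}
\Delta+\omega(\hat u,\hat y)\le-\varepsilon_0(|\hat u|^2+|\hat y|^2)+\gamma^2|r|^2 ,
\end{equation}
where $\Delta(i,j)=W_h(i+1,j)+W_v(i,j+1)-qW_h(i,j)-qW_v(i,j)$.
\end{definition}

Point samples are not controlled by the $\mathcal L_2$ norm, so we measure boundary data by their envelopes. Let $\bar x_h(t)=\sup\{|x_h(0,s)|:s\ge0,\ |s-t|<1\}$, define $\bar x_v$ in the same way, and put
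\[
\mathcal E=\int_0^\infty\big(\bar x_h(t)^2+\bar x_v(t)^2\big)\,dt+h_1h_2\sum_{i,j}|r(i,j)|^2 .
\]

\begin{theorem}\label{thm:net}
Let the plant \eqref{eq:sys}, \eqref{eq:affine} have order $3$, be strictly $QSR$-dissipative, and have regular and contractive edges. Connect it through \eqref{eq:zoh} to a digital controller that is admissible for its supply rate. Then there is a constant $G$, and for every $\Lambda>0$ there are $h^*>0$ and $M$, such that the following holds.

If $h_1,h_2\le h^*$, the boundary data and $r$ are bounded by $\Lambda$, and $\mathcal E\le\Lambda^2$, then the loop has a unique solution on the quadrant. It satisfies
\[
\|x\|_\infty\le M,\qquad \|x\|_2^2+\|u\|_2^2+\|y\|_2^2\le G\,\mathcal E,\qquad \lim_{|z|\to\infty}x(z)=0 .
\]
\end{theorem}

The plant need not be stable in open loop. Contractivity enters because the hold applies the same input to all lines in a row of cells, so that feedback has no direct effect on their differences. The order cannot be raised. For the plant of Theorem~\ref{thm:blowup} and $r=0$, every admissible controller keeps $\hat u=0$ (see \eqref{eq:ubound} below), and the state blows up for all sampling periods.

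It remains to check admissibility for the components used in \cite{Yan}. Let the quantizers satisfy $|\mathcal Q_p(v)-v|\le\delta_p|v|$ and $|\mathcal Q_c(v)-v|\le\delta_c|v|$, as logarithmic quantizers do. Let $\tilde y$ be the plant output held at the receiver, and fix $\sigma\ge0$. The sensor transmits at $(i,j)$ if $j=0$ or
\begin{equation}\label{eq:trigger}
|\tilde y(i,j-1)-\mathcal Q_p(\hat y(i,j))|>\sigma|\mathcal Q_p(\hat y(i,j))| .
\end{equation}
In that case $\tilde y(i,j)=\mathcal Q_p(\hat y(i,j))$, and otherwise $\tilde y(i,j)=\tilde y(i,j-1)$. Unlike the rule in \cite{Yan}, this one is local and needs no bounded spatial domain.

The block $G_c$ has input $u_c=r_c+\tilde y$ and output $y_c$. The plant receives $\hat u=r_p-\mathcal Q_c(y_c)$, and $r=(r_p,r_c)$. We call $G_c$ \emph{strictly IF-OFP}$(\rho_c,\nu_c)$ if it is causal and, for some $q\in(0,1)$, has storage arrays as in Definition~\ref{def:adm} with
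\[
\Delta\le y_c^Tu_c-\rho_c|y_c|^2-\nu_c|u_c|^2 .
\]
This covers static IF-OFP maps, with $W_h=W_v=0$. It also covers discrete Roesser systems started from rest whose storage decays at a strict rate.

\begin{corollary}\label{cor:levels}
Let the plant be as in Theorem~\ref{thm:net} and strictly IF-OFP$(\rho_p,\nu_p)$, and let $G_c$ be strictly IF-OFP$(\rho_c,\nu_c)$. Put $\delta=\delta_p+\sigma(1+\delta_p)$ and
\[
A_1=\rho_p+\nu_c-(2\delta+\delta^2)|\nu_c|,\qquad A_2=\rho_c+\nu_p-(2\delta_c+\delta_c^2)|\nu_p| .
\]
The conclusions of Theorem~\ref{thm:net} hold for the quantized, event-triggered loop if
\begin{equation}\label{eq:levels}
A_1>0,\qquad 4A_1A_2>(\delta+\delta_c)^2 .
\end{equation}
The inequalities of \cite[Theorem 3]{Yan}, taken with these levels, imply \eqref{eq:levels} for all sufficiently small $\sigma$.
\end{corollary}

Thus the quantizers and the trigger threshold can be chosen once, from the passivity levels of the continuous plant. Only the sampling periods depend on the size of the data.

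\section{Example}\label{sec:example}

Consider the plant
\begin{align*}
\partial_1x_h&=-x_h+2x_v-x_h^3+2\sqrt2\,x_v^3+u,\\
\partial_2x_v&=-x_v+2x_h-x_v^3-2\sqrt2\,x_h^3+u,\qquad y=x_h+x_v .
\end{align*}
Its linearization is unstable, since the characteristic polynomial $(s_1+1)(s_2+1)-4$ vanishes at $(1,1)$. With $V_h=x_h^2/2$ and $V_v=x_v^2/2$,
\[
p_h+p_v=-|x|^2+4x_hx_v+yu-(x_v^2-x_h^2-\sqrt2\,x_hx_v)^2\le-|x|^2+y^2+yu .
\]
The plant is therefore strictly IF-OFP$(-1,0)$. Its edges are contractive, and by Lemma~\ref{lem:edges} they are also regular and stable.

Simpler arguments do not apply here. The term $2\sqrt2\,x_hx_v^3$ in $p_h$ violates the null structure. The quartic dissipation vanishes on two lines, so it gives no $\mathcal L_4$ bound. At large amplitude each edge has static gain $\sqrt2$ from the other state, so the small-gain condition fails.

Under the analog feedback $u=r-3y$, the closed loop is strictly IF-OFP$(2,0)$ and still has contractive edges. By Theorem~\ref{thm:iss} it is ISS.

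For the digital loop take $y_c=3u_c$, which is IF-OFP$(1/6,3/2)$, with $\delta_p=\delta_c=0.04$ and $\sigma=0.05$. Then $\delta=0.092$, $A_1>0.21$ and $A_2=1/6$. Hence $4A_1A_2>0.14>0.132^2$, and Corollary~\ref{cor:levels} applies.

\section{Conclusion}\label{sec:conclusion}

For storage functions of quadratic growth, and under the stated conditions on the edges, dissipativity implies existence and pointwise stability of continuous 2-D systems up to cubic growth and for no larger exponent. The same threshold governs semiglobal stability over a digital network for the plants of Theorem~\ref{thm:net}. Our edge conditions are sufficient, and we do not claim that they are necessary. We have not determined whether the blow-up persists under perturbation of the data, or whether Theorem~\ref{thm:net} extends to data of infinite energy.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Auxiliary Results}

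Let $U_1,U_2$ be bounded Borel functions on $[0,Z]$. Suppose that they are integrals of bounded Borel functions $\partial_1U_1$ and $\partial_2U_2$ along horizontal and vertical lines, respectively. For $\mu\in\mathbb R$ and $w(z)=e^{-\mu|Z-z|_1}$, Fubini's theorem gives
\begin{equation}\label{eq:bal}
\int_0^{Z_2}\big[wU_1\big]_{z_1=0}^{z_1=Z_1}dz_2+\int_0^{Z_1}\big[wU_2\big]_{z_2=0}^{z_2=Z_2}dz_1
=\iint_{[0,Z]} w\,\big(\partial_1U_1+\partial_2U_2+\mu(U_1+U_2)\big).
\end{equation}
This identity and the lemmas below apply to translated rectangles. By exhaustion, they also apply to bounded functions on half-open rectangles.

\begin{lemma}\label{lem:max}
Let $x$ be a bounded solution on a rectangle $\Omega$. Suppose that, for a bounded Borel function $\varphi\ge0$ and a constant $C_0\ge0$,
\[
p_h+p_v\le\varphi,\qquad \max(2p_h+p_v,\;p_h+2p_v)\le C_0ab+\varphi
\]
along $x$. Let $E$ bound the sum of $\iint_\Omega\varphi$, the integral of $a$ over the left side, and the integral of $b$ over the bottom side. Put $\alpha(z_2)=\sup_{z_1}a$ and $\beta(z_1)=\sup_{z_2}b$, with suprema over $\Omega$. Then
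\[
\int\alpha,\ \int\beta\le2Ee^{C_0E},\qquad \iint_\Omega(p_h^++p_v^+)\le2E+8C_0E^2e^{2C_0E}.
\]
\end{lemma}
\begin{IEEEproof}
The functions $\alpha$ and $\beta$ are measurable, since the suprema may be taken over countable sets. Let $D=\varphi-p_h-p_v\ge0$. Applying \eqref{eq:bal} with $\mu=0$ to subrectangles shows that $\iint_\Omega D\le E$ and that $\int b\,dz_1\le E$ on every horizontal line. Moreover,
\[
p_h=(2p_h+p_v)-(p_h+p_v)\le C_0ab+D .
\]
Gronwall's inequality on each horizontal line gives $\alpha\le e^{C_0E}(a_{\rm left}+\int D\,dz_1)$, where $a_{\rm left}$ is the value on the left side. Integrating in $z_2$ bounds $\int\alpha$. The bound for $\beta$ is symmetric. Finally, $p_h^+,p_v^+\le C_0\alpha\beta+D$.
\end{IEEEproof}

The next lemma is an inequality of Wendroff type.

\begin{lemma}\label{lem:wendroff}
Let $m\ge0$ be bounded on $[0,Z]$ and measurable along lines, and let $\alpha,\beta\ge0$ be integrable. If
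\[
m(z)\le m_0+\int_0^{z_1}\beta(s)m(s,z_2)\,ds+\int_0^{z_2}\alpha(t)m(z_1,t)\,dt ,
\]
then $m\le2m_0\exp(4\int\alpha+4\int\beta)$.
\end{lemma}
\begin{IEEEproof}
Let $W(z)=\exp(4\int_0^{z_1}\beta+4\int_0^{z_2}\alpha)$ and $N=\sup m/W$. Each integral in the hypothesis is at most $NW(z)/4$. Hence $N\le m_0+N/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:exist}
Given data on $[0,Z]$, there is at most one solution. Suppose that $M$ bounds the boundary data, and let $F_0>0$ bound $|f(x,u)|$ for $|x|\le2M+2$ and the given input values.
\begin{enumerate}
\item If $Z_1,Z_2\le1/F_0$, there is a solution, and $|x|\le2M+2$.
\item If $M$ also bounds every solution on every $[0,Z']$ with $Z'\le Z$, there is a solution on $[0,Z]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In $f$, replace $x$ by its projection onto the ball of radius $2M+2$. The new field is bounded by $F_0$ and is Lipschitz in $x$ with some constant $L>0$. Its integral equations define a contraction on bounded Borel functions in the norm $\sup e^{-4L|z|_1}|x(z)|$. Call the fixed point $\tilde x$. Taking $M$ large proves uniqueness for \eqref{eq:sys}. In case 1) we have $|\tilde x_h|,|\tilde x_v|\le M+1$, so the projection is inactive.

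In case 2), suppose that $|\tilde x|\le2M+2$ for $|z|_1\le t$, which is true for $t=0$. Then $\tilde x$ solves \eqref{eq:sys} on that set, so $|\tilde x|\le M$ there. Now let $|z|_1\le t+1/F_0$. Moving left or down from $z$ by at most $1/F_0$ reaches that set or an axis. Hence $|\tilde x_h(z)|,|\tilde x_v(z)|\le M+1$. Induction on $t$ finishes the proof.
\end{IEEEproof}

\subsection{Proofs of Lemmas \ref{lem:edges} and \ref{lem:key}}

Here $|u|\le\Lambda$, and constants may depend on $\Lambda$. By symmetry it suffices to prove the first inequality of each pair. Since $g$ is Lipschitz, dissipativity implies
\begin{equation}\label{eq:weak}
p_h+p_v\le C(1+a+b).
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:edges}]
1) If $|x_h|\le\kappa|x_v|$, then $|p_h|\le C|x_h|(1+|x|)^3\le C(1+b)^2$. Hence regularity implies \eqref{eq:edge}. Conversely, $b\le Ca$ when $|x_h|\ge|x_v|$, so \eqref{eq:edge} implies regularity.

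2) By \eqref{eq:weak}, $p_h\le C(1+a+b)+|p_v|\le C(1+a+b)(1+|x_v|)$. This implies \eqref{eq:edge}.

3) Integrating $J_h$ from $(0,x_v)$ to $(x_h,x_v)$ gives $p_h\le-2\ell a+C|x_h|(1+|x_v|)^3$. This implies stability, and also regularity with $\kappa=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
Put $e=(1+a)(1+b)$. If $|x_h|\ge|x_v|$, add \eqref{eq:edge} and \eqref{eq:weak}.

Now let $s=|x_h|\le|x_v|$, and set $T=1+4c_2/c_1$. Keep $x_v$ and $u$ fixed, and let $\xi$ range over the ball $|\xi|\le Ts$. On this ball $|(\xi,x_v)|\le C|x_v|$. Taylor's formula and \eqref{eq:storage} therefore give
\[
p_h(\xi,x_v,u)=\nabla V_h(\xi)^TF+O(e),\qquad p_v(\xi,x_v,u)=-N+L^T\xi+O(e).
\]
Here $F=f_h(0,x_v,u)$ and $N=-p_v(0,x_v,u)$, and $L$ is the gradient of $p_v$ in $\xi$ at $\xi=0$.

By \eqref{eq:edge}, $p_v(\xi,x_v,u)\le Ce$ on the ball. Maximizing over $\xi$ gives
\begin{equation}\label{eq:L}
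Ts|L|\le N+O(e).
\end{equation}
By \eqref{eq:weak} and \eqref{eq:L}, on the ball we have
\[
\nabla V_h(\xi)^TF\le N+Ts|L|+O(e)\le2N+O(e).
\]
Along the radius in the direction of $F$, the function $V_h$ rises from $0$ to at least $c_1T^2s^2$. By the mean value theorem, some $\xi$ in the ball satisfies $\nabla V_h(\xi)^TF\ge c_1Ts|F|$. (If $s|F|=0$, take $\xi=0$.) Hence
\begin{equation}\label{eq:F}
c_1Ts|F|\le2N+O(e).
\end{equation}
Now take $\xi=x_h$ and use \eqref{eq:L} and \eqref{eq:F}:
\[
2p_h+p_v\le2c_2s|F|+s|L|-N+O(e)\le\Big(\frac{4c_2}{c_1T}+\frac1T-1\Big)N+O(e).
\]
The bracket is zero by the choice of $T$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:global}}
\begin{IEEEproof}
By Lemma~\ref{lem:edges}, in both cases the system has order $3$ and satisfies \eqref{eq:edge}. Fix $Z$, and consider a solution on $[0,Z']$ with $Z'\le Z$. The constants below depend on $Z$ and on a bound for the data in $[0,Z]$, but not on $Z'$.

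Apply \eqref{eq:bal} to $a$ and $b$ on subrectangles, with $\mu=-C$ and $C$ from \eqref{eq:weak}. This bounds $\int a\,dz_2$ on vertical lines and $\int b\,dz_1$ on horizontal lines. Hence it bounds $\iint(a+b)$.

By Lemma~\ref{lem:key}, Lemma~\ref{lem:max} applies with $\varphi=C(1+a+b)$, and so $\int\alpha+\int\beta\le C$. Put $m=1+a+b$. By \eqref{eq:edge},
\[
\partial_1a\le C(1+\beta(z_1))\,m,\qquad\partial_2b\le C(1+\alpha(z_2))\,m .
\]
Lemma~\ref{lem:wendroff} now bounds $m$ independently of $Z'$, and Lemma~\ref{lem:exist} gives a unique solution on $[0,Z]$. Since $Z$ is arbitrary, the theorem follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:iss}}
\begin{IEEEproof}
The solution is global by Theorem~\ref{thm:global}. Since $Q<0$, we have $\omega\le\gamma_0^2|u|^2$ for some $\gamma_0$. Put $\mu=\min(\lambda/2,\lambda_0)$, $\tilde p_h=p_h+\mu a$ and $\tilde p_v=p_v+\mu b$. Then
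\begin{equation}\label{eq:tilde}
\tilde p_h+\tilde p_v\le-\mu(a+b)+\gamma_0^2|u|^2 .
\end{equation}
In Steps 1--4 we assume $d\le\Lambda$.

\emph{Step 1: local energy.} Let $\Sigma(Z)=\sup_{z\le Z}e^{-\mu|Z-z|_1/2}d(z)^2$. By \eqref{eq:bal} and \eqref{eq:tilde},
\begin{equation}\label{eq:local}
\int_0^{Z_2}e^{-\mu(Z_2-t)}a(Z_1,t)\,dt+\int_0^{Z_1}e^{-\mu(Z_1-s)}b(s,Z_2)\,ds\le C\,\Sigma(Z),
\end{equation}
where $C$ depends only on the system. So the integrals of $a$ over vertical unit segments, and of $b$ over horizontal ones, are at most $C\Lambda^2$.

Apply Lemmas~\ref{lem:key} and \ref{lem:max} on each unit square, with $\varphi=C(1+a+b)$, and sum over the squares. We obtain a constant $K$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:K}
\iint_{[0,Z]}e^{-\mu|Z-z|_1}(\tilde p_h^++\tilde p_v^+)\le K\qquad\text{for all }Z .
\end{equation}

\emph{Step 2: little energy reaches high amplitudes.} Choose $H_0\ge1+\gamma_0^2\Lambda^2/\mu$ so large that it bounds the boundary values of $a$ and $b$. Since the edges are stable, there are levels $H_0<H_1<H_2<\cdots$ such that $\tilde p_h\le0$ whenever $b\le H_n$ and $a\ge H_{n+1}$, and symmetrically for $\tilde p_v$.

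Fix an integer $N\ge1$. Let $\eta$ be the continuous piecewise linear function with $\eta(H_n)=n/N$ for $0\le n\le N$, equal to $0$ below $H_0$ and to $1$ above $H_N$. Put $\chi(s)=\int_0^s\eta$. We claim that
\begin{equation}\label{eq:claim}
\eta(a)\tilde p_h+\eta(b)\tilde p_v\le\frac2N(\tilde p_h^++\tilde p_v^+).
\end{equation}

By symmetry assume $a\ge b$, and write the left side as
\[
\eta(b)(\tilde p_h+\tilde p_v)+(\eta(a)-\eta(b))\,\tilde p_h .
\]
The first term is nonpositive by \eqref{eq:tilde} and the choice of $H_0$. If $\eta(a)-\eta(b)\le2/N$, the claim follows. Otherwise, let $n$ be the least index with $b\le H_n$. Then $\eta(b)\ge(n-1)/N$, so $\eta(a)>(n+1)/N$ and $a>H_{n+1}$. Hence $\tilde p_h\le0$, and the claim follows again.

Since $\chi(s)\le s\eta(s)$, the left side of \eqref{eq:claim} is at least $\partial_1\chi(a)+\partial_2\chi(b)+\mu(\chi(a)+\chi(b))$. The boundary values of $\chi(a)$ and $\chi(b)$ are zero. By \eqref{eq:bal} and \eqref{eq:K}, for all $Z$,
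\begin{equation}\label{eq:high}
\int_0^{Z_2}e^{-\mu(Z_2-t)}\chi(a(Z_1,t))\,dt+\int_0^{Z_1}e^{-\mu(Z_1-s)}\chi(b(s,Z_2))\,ds\le\frac{2K}N .
\end{equation}

\emph{Step 3: a uniform bound.} If $b\ge2H_N$, then $b\ge1$ and $\chi(b)\ge b/2$. In that case \eqref{eq:edge} gives $\tilde p_h\le C_1(a+b)\chi(b)$, with $C_1$ independent of $N$. If $b\le2H_N$, then $\tilde p_h\le A$ for a constant $A\ge0$ depending on $N$, because the edges are stable. Therefore
\begin{equation}\label{eq:row}
\partial_1a+\mu a\le A+C_1(a+b)\chi(b),
\end{equation}
and symmetrically for $b$.

Fix $N\ge8C_1K$, and let $M_Z=\sup_{[0,Z]}(a+b)$, which is finite. Integrating \eqref{eq:row} and using \eqref{eq:high} gives $a,b\le H_0+A/\mu+M_Z/4$ on $[0,Z]$. Hence $M_Z\le4(H_0+A/\mu)$ for every $Z$.

\emph{Step 4: proof of \eqref{eq:fading}.} The state and the input now lie in a compact set that depends only on $\Lambda$, and $f$ is Lipschitz on bounded sets. Setting $x_v=0$ and $u=0$ in \eqref{eq:diss} gives $p_h(x_h,0,0)\le-\lambda a$. Hence
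\[
p_h\le-\lambda a+C|x_h|(|x_v|+|u|)\le-\mu a+C(b+|u|^2).
\]
Integrating and using \eqref{eq:local} gives $a(Z)\le C\Sigma(Z)$, with $C$ depending on $\Lambda$. The same holds for $b$. This is \eqref{eq:fading} with $\mu_0=\mu/4$.

\emph{Step 5: the asymptotic gain.} Consider all data with $|u|\le U$ and $d\le\Lambda$. There is $T_0$, depending on $\Lambda$, such that $\Sigma(Z)\le U^2+1$ whenever $\min Z\ge T_0$.

Repeat Steps 1--3 on the quadrant $\min z\ge T_0$, with $H_0=1+\gamma_0^2U^2/\mu$. By \eqref{eq:local}, the constants $K$, $C_1$, $N$ and $A$ now depend only on $U$. The boundary values of $\chi(a)$ and $\chi(b)$ need not vanish. However, they are bounded by the first pass, so they add to \eqref{eq:high} only a term that tends to zero, uniformly in the data, as $\min Z\to\infty$.

Let $L(T)$ be the supremum of $a+b$ over $\min z\ge T$ and over all these data. It is finite and nonincreasing; call its limit $L$. Integrate \eqref{eq:row} from $z_1=T\ge T_0$, do the same for $b$, and let $\min Z\to\infty$. This gives $L\le2A/\mu+L(T)/2$. Letting $T\to\infty$ gives $L\le4A/\mu$.

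Thus $|x|\le M_1(U)$ on some quadrant $\min z\ge T_1$, where $M_1$ does not depend on $\Lambda$ and may be taken nondecreasing. Applying \eqref{eq:fading} on that quadrant proves statement 2) with $\Gamma_0(U)=\Gamma(M_1(U)+U)\,U$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:blowup}}
\begin{IEEEproof}
\emph{Step 1: the singular solution.} Put $\vartheta=1/(k-1)<1/2$ and $\epsilon=\sqrt{(1-2\vartheta)/(2+2\vartheta)}$. For $z\in[0,1]^2$ with $z\ne(1,1)$, define
\[
\zeta=\big(z_2-z_1,\ \epsilon(2-z_1-z_2)\big),\qquad \phi=\zeta/|\zeta|^{1+\vartheta}.
\]
Then $|\zeta|$ is comparable to $2-z_1-z_2$, and $|\phi|=|\zeta|^{-\vartheta}\ge1/2$. Also, $\phi$ lies in the cone $\mathcal K=\{\xi\in\mathbb R^2:\xi_2\ge\epsilon|\xi_1|\}$.

Let $d_1=(-1,-\epsilon)$ and $d_2=(1,-\epsilon)$, so that $\partial_i\zeta=d_i$. Since $|\zeta|^{-1-\vartheta}=|\phi|^k$,
\begin{equation}\label{eq:Fi}
\partial_i\phi=F_i(\phi),\qquad F_i(\xi)=|\xi|^kd_i-(1+\vartheta)|\xi|^{k-2}(d_i^T\xi)\,\xi .
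\end{equation}
Define the positive definite matrices
\[
P_h=\begin{pmatrix}\epsilon^2&\epsilon/2\\ \epsilon/2&1\end{pmatrix},\qquad
P_v=\begin{pmatrix}\epsilon^2&-\epsilon/2\\ -\epsilon/2&1\end{pmatrix},\qquad P=\operatorname{diag}(P_h,P_v).
\]
Direct calculation gives $P_hd_1+P_vd_2=(0,-3\epsilon)$ and
\[
(d_1^T\xi)\,\xi^TP_h\xi+(d_2^T\xi)\,\xi^TP_v\xi=-2\epsilon\xi_2\big((1+\epsilon^2)\xi_1^2+\xi_2^2\big).
\]
Since $2(1+\vartheta)(1+\epsilon^2)=3$, it follows that
\begin{equation}\label{eq:neg}
\xi^T\big(P_hF_1(\xi)+P_vF_2(\xi)\big)=-\epsilon(1-2\vartheta)\,\xi_2^3\,|\xi|^{k-2}.
\end{equation}
This is negative on $\mathcal K\setminus\{0\}$.

\emph{Step 2: a strictly dissipative field.} Let $f^0(x)=(F_1(x_h),F_2(x_v))$, which is homogeneous of degree $k$. The unit vectors of the form $(\xi,\xi)$ with $\xi\in\mathcal K$ make up a compact set. By \eqref{eq:neg}, it lies in the open subset of the unit sphere on which $x_h\ne0$, $x_v\ne0$ and $x^TPf^0(x)<0$.

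Choose a smooth function $\psi_1$ on the sphere, with values in $[0,1]$, that equals $1$ on the compact set and is supported in the open subset. Choose a smooth function $\psi_2:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/2,\infty)$. Put
\[
\psi(x)=\psi_1(x/|x|)\,\psi_2(|x|),\qquad f^1=\psi f^0-(1-\psi)x .
\]
Then $f^1$ is smooth, has order $k$, and satisfies $x^TPf^1(x)\le-c|x|^2$. It agrees with $f^0$ at every point $(\phi,\phi)$.

\emph{Step 3: the system.} Let $y=x_h-x_v$, $\Theta=1+|y|^2+\vartheta^2|x|^2$ and $\varrho=\Theta^{(k-1)/2}$. For a large constant $\rho$, define
\begin{equation}\label{eq:counter}
f_h=f_h^1+P_h^{-1}(u-\rho\varrho y),\qquad f_v=f_v^1-P_v^{-1}(u-\rho\varrho y).
\end{equation}
This system is smooth and has order $k$. With the storage $\frac12x^TPx$,
\[
p_h+p_v=x^TPf^1+y^Tu-\rho\varrho|y|^2\le-c|x|^2+y^Tu-\rho|y|^2 .
\]
This proves 1) and 2).

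By \eqref{eq:Fi}, $x=(\phi,\phi)$ solves the system with $u=0$ and $y=0$. Its boundary values on $[0,1]$ are smooth, and we extend them to smooth functions of compact support. Uniqueness (Lemma~\ref{lem:exist}) gives 4).

\emph{Step 4: the edges.} We have
\[
\frac{\partial(\varrho y)}{\partial x_h}=\varrho\Big(I+\frac{(k-1)\,y(y+\vartheta^2x_h)^T}{\Theta}\Big),\qquad
-\frac{\partial(\varrho y)}{\partial x_v}=\varrho\Big(I+\frac{(k-1)\,y(y-\vartheta^2x_v)^T}{\Theta}\Big).
\]
Since $(k-1)\vartheta^2|y||x|/\Theta\le1/2$, the symmetric part of each matrix is at least $\varrho I/2$. Also $|Df^1|\le C\varrho$. For large $\rho$, the symmetric parts of $P_hJ_h$ and $P_vJ_v$ are therefore at most $-\varrho I$. As $\varrho\ge1$, the edges are contractive.

Integrating $J_h$ from $(0,x_v)$ to $(x_h,x_v)$ gives, for $|u|\le\Lambda$,
\[
p_h\le-c\big(|x_h|^2+|x_h|^{k+1}\big)+C|x_h|(1+|x_v|)^k ,
\]
and symmetrically for $p_v$. Hence the edges are stable. Moreover, $p_h$ is bounded above on $|x_h|\ge\kappa|x_v|$ when $\kappa$ is large, and likewise for $p_v$. So the edges are regular, which proves 3).
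\end{IEEEproof}

\begin{remark}\label{rem:poly}
For a polynomial example, take $k=4$ and $\vartheta=1/3$ in Step 1, but use $\epsilon=1$ and
\[
P_h=\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad P_v=\begin{pmatrix}1&-1\\-1&3\end{pmatrix}.
\]
Then $f^0$ is a polynomial, and the left side of \eqref{eq:neg} vanishes identically. Hence $x^TPf^0(x)=y^T\Phi(x)$ for a homogeneous quartic polynomial map $\Phi$. By Euler's identity, $f^1=f^0-\frac14P^{-1}D\Phi(x)^Ty$ satisfies $x^TPf^1=0$. It equals $f^0$ when $y=0$.

Use this $f^1$ in \eqref{eq:counter}, with $\varrho=(1+|y|^2+|x|^2/16)^2$. Step 4 applies with $k=5$. The result is a passive polynomial system of degree five with regular, stable and contractive edges, for which $(\phi,\phi)$ is a singular solution.
\end{remark}

\subsection{Proof of Theorem \ref{thm:net}}
\begin{IEEEproof}
Let $h=\max(h_1,h_2)\le1$, and identify arrays with functions that are constant on cells. Let $\Omega$ be the union of the cells up to some index. In Steps 1--5 we assume that the loop has a solution on $\Omega$ with $|x|\le M'$, and we estimate it there.

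The constants $C$ depend only on the plant and on the constants in \eqref{eq:adm}. The constants $C'$ may also depend on $M'$ and $\Lambda$. Neither depends on $h$ or $\Omega$. ``Small $h$'' means small in terms of $M'$ and $\Lambda$.

\emph{Step 1: the controller.} The arrays $W_h,W_v$ are nonnegative and vanish on the boundary. Telescoping gives, for all $\kappa_1,\kappa_2\ge q$,
\begin{equation}\label{eq:tele}
\sum_{(i',j')\le(i,j)}\kappa_1^{i-i'}\kappa_2^{j-j'}\Delta(i',j')\ge0 .
\end{equation}
Setting $x=0$ in \eqref{eq:diss} shows that $u^TRu\ge0$. Hence \eqref{eq:adm} implies $\Delta+\frac{\varepsilon_0}2|\hat u|^2\le C(|\hat y|^2+|r|^2)$. Using \eqref{eq:tele} with $\kappa_1=\kappa_2=q$, we obtain
\begin{equation}\label{eq:ubound}
|\hat u(i,j)|\le C\max_{(i',j')\le(i,j)}\big(|\hat y(i',j')|+|r(i',j')|\big).
\end{equation}
In particular, $|u|\le C'$ on $\Omega$. Since $\omega$ is a quadratic form, \eqref{eq:adm} also gives, for every vector $e$,
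\begin{equation}\label{eq:robust}
\omega(\hat u,\hat y+e)\le-\Delta-\tfrac{\varepsilon_0}2|\hat u|^2+C(|e|^2+|r|^2).
\end{equation}

\emph{Step 2: the sampling error.} On cell $(i,j)$, let $Y$ be the supremum over the cell of $|x-x(ih_1,jh_2)|$, and let $X$ be the supremum of $|x|+|u|$. Then $X\le|x|+|u|+2Y$ pointwise. Also $|f(x,u)|\le C'X$. So within a cell, $x_h$ varies by at most $C'hX$ along a horizontal line, and the same holds for $x_v$ along a vertical line.

For $t\in[jh_2,(j+1)h_2)$, put $\xi(s)=x_h(s,t)-x_h(s,jh_2)$. Both lines receive the same input, and their values of $x_v$ differ by at most $C'hX(s,t)$. Hence $\dot\xi=\bar J\xi+v$, where $\bar J(s)$ is an average of Jacobians $J_h$ and $|v|\le C'hX$. Contractivity gives
\[
|\xi(z_1)|\le Ce^{-\ell z_1}|\xi(0)|+C'h\int_0^{z_1}e^{-\ell(z_1-s)}X(s,t)\,ds .
\]
Treat $x_v$ in the same way, and take suprema over each cell. This yields
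\[
Y(z)\le C\big(e^{-\ell z_1}\bar x_h(z_2)+e^{-\ell z_2}\bar x_v(z_1)\big)+C'h\,(X+\mathcal T_1X+\mathcal T_2X)(z).
\]
Here $\mathcal T_i$ is convolution with $e^{-\ell|\cdot|}$ in the $i$th variable, and $X$ is extended by zero outside $\Omega$. By Young's inequality and $X\le|x|+|u|+2Y$, for small $h$ we have, with norms over $\Omega$,
\begin{equation}\label{eq:osc}
\|Y\|_2\le C\sqrt{\mathcal E}+C'h(\|x\|_2+\|u\|_2),\qquad \|Y\|_\infty\le C\Lambda+1 .
\end{equation}

\emph{Step 3: the $\mathcal L_2$ bound.} Use \eqref{eq:robust} in \eqref{eq:diss} with $e=y-\hat y$, so that $|e|\le CY$. Integrate over $\Omega$ by \eqref{eq:bal} with $\mu=0$. Since $\iint_\Omega\Delta\ge0$ by \eqref{eq:tele},
\[
\lambda\iint_\Omega(a+b)+\tfrac{\varepsilon_0}2\|u\|_2^2\le C\mathcal E+C\|Y\|_2^2 .
\]
For small $h$, \eqref{eq:osc} now gives
\begin{equation}\label{eq:l2}
\|x\|_2^2+\|u\|_2^2+\|X\|_2^2\le C\mathcal E .
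\end{equation}

\emph{Step 4: the maximal functions.} Apply Lemma~\ref{lem:key} with $u=0$. For $|x|\ge1$, the right side of \eqref{eq:key} is at most $C(ab+|x|^2)$. For $|x|\le1$, the left sides are at most $C|x|^2$, because $f(0,0)=0$. By \eqref{eq:affine}, the input adds at most $C|x||u|$.

So Lemma~\ref{lem:max} applies on $\Omega$ with $\varphi=C(|x|^2+|u|^2)$. By \eqref{eq:l2},
\begin{equation}\label{eq:ab}
\int\alpha+\int\beta\le C\Lambda^2e^{C\Lambda^2}.
\end{equation}

\emph{Step 5: a pointwise bound independent of $M'$.} Put $m=1+a+b$. Fix $x_h$ and $\theta\in(0,1/4]$, and let $\pi(\xi)=p_h(x_h,\xi,0)$. On the segment from $0$ to $x_v/\theta$, the Hessian of $\pi$ is bounded by $C_\theta m$. Linear interpolation along that segment gives
\[
\pi(x_v)\le(1-\theta)\pi(0)+\theta\pi(x_v/\theta)+C_\theta mb .
\]
By \eqref{eq:edge}, $\pi(x_v/\theta)\le C(1+a)+C_\theta mb$, with $C$ independent of $\theta$. Restoring the input term $\nabla V_h^TB_hu$, we obtain
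\begin{equation}\label{eq:interp}
p_h(x,u)\le(1-\theta)\,p_h(x_h,0,u)+C\theta(1+a+|u|^2)+C_\theta mb .
\end{equation}

Next, use \eqref{eq:diss} at the state $(x_h,0)$, and use \eqref{eq:robust} with $e=g(x_h,0)-\hat y$. Since $|e|\le C(|x_v|+Y)$,
\[
p_h(x_h,0,u)\le-\lambda a-\Delta-\tfrac{\varepsilon_0}2|u|^2+C(b+Y^2+|r|^2).
\]
Fix $\theta$ so that $C\theta\le\min(\lambda,\varepsilon_0)/4$ in \eqref{eq:interp}. Together with \eqref{eq:osc}, this gives
\begin{equation}\label{eq:line}
\partial_1a+\tfrac\lambda2a\le-(1-\theta)\Delta+C(1+\Lambda^2)+C\beta(z_1)\,m .
\end{equation}

Let $\bar m(z)=\sup_{z'\le z}m(z')$. Take $z\in\Omega$ in row $j$, with $z_1$ a multiple of $h_1$. For $0\le l\le j$, integrate \eqref{eq:line} over $s\in[0,z_1]$ along the line at height $z_2-lh_2$, with the weight $e^{-\lambda(z_1-s)/2}$. Multiply by $q^l$ and sum over $l$.

The terms in $\Delta$ form a nonpositive multiple of the sum in \eqref{eq:tele}, with $\kappa_1=e^{-\lambda h_1/2}$ and $\kappa_2=q$. For small $h$ we have $\kappa_1\ge q$, so these terms can be dropped. Keeping only the term $l=0$ on the left gives
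\[
a(z)\le C(1+\Lambda^2)+C\int_0^{z_1}\beta(s)\,\bar m(s,z_2)\,ds .
\]
Between grid points $a$ changes by at most $C'h\le1$. So this inequality holds on all of $\Omega$ after enlarging $C$. The symmetric inequality holds for $b$.

The right sides are nondecreasing in $z$. Hence $\bar m$ satisfies the hypothesis of Lemma~\ref{lem:wendroff} with the coefficients $C\alpha$ and $C\beta$. By \eqref{eq:ab}, $|x|\le M$ on $\Omega$. The number $M\ge\Lambda$ depends on $\Lambda$, but not on $M'$, $h$ or $\Omega$.

\emph{Step 6: construction of the solution.} Put $M'=2M+2$. Suppose that the solution has been constructed, with $|x|\le M$, on all cells $(i',j')\le(i,j)$ other than $(i,j)$ itself. By continuity along lines, the values of $x_h$ on the left side of cell $(i,j)$ and of $x_v$ on its bottom side are determined and bounded by $M$.

These values determine $\hat y(i,j)$, and hence $\hat u(i,j)$. By \eqref{eq:ubound}, $|\hat u(i,j)|\le C'$. For small $h$, Lemma~\ref{lem:exist} extends the solution uniquely to the cell, with $|x|\le M'$. Steps 1--5 then improve this bound to $M$.

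Induction on $i+j$ gives the global solution, and all the smallness conditions on $h$ depend only on $\Lambda$. Letting $\Omega$ grow in \eqref{eq:l2} gives the $\mathcal L_2$ estimate, since $|y|\le C|x|$. Finally, $X$ is square integrable and constant on cells of equal area, so it tends to zero at infinity.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:levels}}
\begin{IEEEproof}
The rule \eqref{eq:trigger} ensures that $|\tilde y-\hat y|\le\delta|\hat y|$ at every index. Let $v=\mathcal Q_c(y_c)$. The terms that do not involve $r$ in the sum of the two supply rates are
\begin{align*}
&-\hat y^T(v-y_c)+y_c^T(\tilde y-\hat y)-\rho_p|\hat y|^2-\nu_c|\tilde y|^2-\rho_c|y_c|^2-\nu_p|v|^2\\
&\qquad\le(\delta+\delta_c)|\hat y||y_c|-A_1|\hat y|^2-A_2|y_c|^2 .
\end{align*}
By \eqref{eq:levels}, the right side is at most $-c(|\hat y|^2+|y_c|^2)$. The remaining terms are at most $C|r|(|\hat y|+|y_c|+|r|)$, and $|\hat u|\le C(|y_c|+|r|)$. Young's inequality now gives \eqref{eq:adm}.

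For $\sigma=0$, the inequalities of \cite[Theorem 3]{Yan} imply that, for some $\beta_1,\beta_2>0$,
\[
2A_1>\beta_2\delta_p^2+1/\beta_1,\qquad 2A_2>1/\beta_2+\beta_1\delta_c^2 .
\]
By the Cauchy--Schwarz inequality, $4A_1A_2>(\delta_p+\delta_c)^2$. The strict inequalities \eqref{eq:levels} persist for small $\sigma>0$.
\end{IEEEproof}

\end{document}
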